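# When Two Replicates Suffice: A Reliability Threshold for High-Dimensional Errors-in-Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for measurement error in high-dimensional regression usually rely on a consistent pilot estimator of the $p$ error variances. We show that linear functionals of the coefficient vector $\theta^*$ can be estimated optimally from an inconsistent pilot. The design is random, sub-gaussian and well conditioned, $|\theta^*|_2$ is bounded, the error covariance $D$ is diagonal, and each variance is seen through $m$ independent replicates.

Suppose that $p\le cn$, that the replicates are Gaussian, and that all linear combinations of the covariates have reliability at least $R>1/2$. Then, for every $m\ge2$, a polynomial-time estimator attains the minimax rate $n^{-1/2}+|D\theta^*|_\infty/\sqrt m$. Thus two replicates give root-$n$ accuracy when the coefficients of the mismeasured covariates are $O(n^{-1/2})$.

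The threshold $1/2$ is sharp. Below it, order $\log n$ replicates are necessary and sufficient for this conclusion in the worst case. For fixed $m\ge2$, the minimax rate below the threshold is $\tau^{(4/\pi)\arcsin\sqrt R+o(1)}$, where $\tau$ bounds a spectral version of $|D\theta^*|_\infty$. We also give upper bounds for sparse models with $p\gg n$.

## 1. Introduction

We observe independent pairs $(y_i,z_i)\in\mathbb R\times\mathbb R^p$ from the model
$$y_i=x_i^T\theta^*+\xi_i,\qquad z_i=x_i+w_i,\qquad i=1,\dots,n .$$
The covariates $x_i$ are hidden. The errors $w_i$ have an unknown covariance matrix $D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. These data need not identify $\theta^*$, so outside information on $D$ is required. It typically comes from $m$ subjects who are measured exactly, or measured twice. This paper asks how large $m$ must be.

The MU selector [1] uses no estimator of $D$, and its error bound is small only when the measurement errors are small. The corrected procedures of [2, 3, 4] use $D$ or an accurate estimator of it. Belloni, Rosenbaum and Tsybakov [5] studied a pilot $\widehat D$ of arbitrary accuracy $b\ge|\widehat D-D|_\infty$. For a fixed design satisfying a sensitivity condition and an $s$-sparse $\theta^*$, their $\{\ell_1,\ell_2,\ell_\infty\}$-regularized estimator has, with high probability, $\ell_q$-error at most
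$$Cs^{1/q}\sqrt{\frac{\log p}{n}}\,(|\theta^*|_2+1)+Cs^{1/q}\,b\,|\theta^*|_\infty, \tag{1}$$
provided that $s\le c\min\{\sqrt{n/\log p},1/b\}$. With $m$ replicates, $b$ is of order $\sqrt{(\log p)/m}$, so this requires $m\gtrsim s^2\log p$. For $q=2$, the last term is at least of order $b|\theta^*|_2$.

For a single coefficient, Belloni, Chernozhukov and Kaul [6] obtained root-$n$ inference and identified the first-order effect of $\widehat D-D$. They assume sparsity and $b\le C\sqrt{\log(np)/n}$. Higher-order orthogonalization [7] tolerates slower nuisance estimators, but its general theory still requires them to converge.

The bound (1) suggests that the cost of the pilot is governed by the $\ell_\infty$-norm of $\theta^*$. Our main result is that this holds for every linear functional, with no factor $s^{1/q}$, even when no $\sigma_j^2$ can be estimated consistently. Call $\mathrm{Var}(u^Tx_i)/\mathrm{Var}(u^Tz_i)$ the reliability in direction $u$. Suppose that the design is sub-gaussian and well conditioned, $p\le cn$, the replicates are Gaussian, and all reliabilities are at least $R>1/2$. We construct $\hat\theta$ such that, for all $m\ge2$ and all unit vectors $a$,
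$$\big\{\mathbb E\,(a^T\hat\theta-a^T\theta^*)^2\big\}^{1/2}\le C\Big(\frac{1+|\theta^*|_2}{\sqrt n}+\frac{|D\theta^*|_\infty}{\sqrt m}\Big). \tag{2}$$

For example, take an exactly measured treatment and $p\asymp n$ mismeasured controls with coefficients of order $n^{-1/2}$. Ignoring the errors can bias the treatment coefficient by a constant. By (2), it can be estimated at rate $n^{-1/2}$ once two subjects have been remeasured.

We prove that (2) is minimax and that it fails for $R<1/2$ and fixed $m$. For any reliability, and without Gaussianity, (2) holds once $m\ge C\log n$, and this order cannot be reduced. Below the threshold we find the exact exponent of the rate under a stronger flatness condition on $\theta^*$.

We also treat sparse models with $p\gg n$. With $m\ge C\log^3n$ replicates, the pilot term is again that of (2). With three Gaussian replicates and $R>1/2$, linear functionals are estimated consistently when $s(\log p)/n\to0$ and $|D\theta^*|_\infty\to0$.

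The estimator is an unbiased estimator of a polynomial approximation to $\theta^*$. This principle is used for error-free covariates in [8, 9], and the Laguerre polynomials that appear are classical [10]. Polyanskiy, Suresh and Wu [11] and Polyanskiy and Wu [12] used duality and complex analysis to find phase transitions for separable functionals $p^{-1}\sum_jh(\vartheta_j)$ of many poorly observed parameters. Our lower bound follows their method. Their upper bounds do not apply here, because a matrix inverse couples all the $\sigma_j^2$. The new tool is Lemma 2, which bounds the variance of such a functional through an operator norm on a complex polydisc and an $\ell_\infty$-norm.

Section 2 gives the assumptions and this lemma. Sections 3 and 4 treat $p\le cn$ and sparse models, respectively. Section 5 establishes optimality and the threshold. Two auxiliary lemmas are proved in the Appendix.

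## 2. Notation, assumptions, and preliminary lemmas

### 2.1. Notation

We write $|\cdot|_q$ for the $\ell_q$-norm, $\|\cdot\|$ for the operator norm, and $\|X\|_{L_2}=(\mathbb EX^2)^{1/2}$. We put $(\nu)_l=\nu(\nu+1)\cdots(\nu+l-1)$. A random vector $X$ is $\varsigma$-sub-gaussian if $\mathbb E\exp(u^TX)\le\exp(\varsigma^2|u|_2^2/2)$ for all $u$.

Throughout, $n,p\ge2$ and $a$ is a deterministic unit vector. The positive constants $c,C$ depend only on the known bounds $\kappa,\sigma,b_0,R$ below, and on $\beta$ when it appears. In particular, $p\le cn$ forces $n$ to be large.

### 2.2. Design and disturbances

Let $\Sigma=\mathbb Ex_ix_i^T$, $\Gamma=\mathbb Ez_iz_i^T$ and $\gamma=\mathbb Ez_iy_i$.

**(A1)** *The triples $(x_i,w_i,\xi_i)$ are i.i.d. and centered, with $\mathbb Ex_i\xi_i=0$. The error $w_i$ is independent of $(x_i,\xi_i)$ and has diagonal covariance $D$. The vector $z_i$ is $1$-sub-gaussian and $\xi_i$ is $\sigma$-sub-gaussian.*

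**(A2)** *$\Sigma\succeq\kappa I$ for some $\kappa>0$.*

The value $1$ in (A1) is a choice of scale. By Jensen's inequality, $x_i$ and $w_i$ are also $1$-sub-gaussian. Moreover, $\Gamma=\Sigma+D\preceq I$ and $\gamma=\Sigma\theta^*$.

### 2.3. Replicates

**(A3)** *We observe $\tilde w_{lj}$, $l\le m$, $j\le p$. These variables are independent, independent of the sample, and identically distributed in $l$. They satisfy $\mathbb E\tilde w_{lj}^2=\sigma_j^2$ and $\mathbb E\tilde w_{lj}^4\le b_0\sigma_j^4$.*

For instance, $\tilde w_{lj}$ may be the difference of two measurements divided by $\sqrt2$. The pilot $\widehat D$ has diagonal entries $\hat\sigma_j^2=m^{-1}\sum_l\tilde w_{lj}^2$. Some results also use:

**(A4)** *$\tilde w_{lj}\sim\mathcal N(0,\sigma_j^2)$, and $\Sigma\succeq R\,\Gamma$ for some $0<R<1$.*

### 2.4. Bounds on the stochastic error terms

Let $O_i=(z_iz_i^T,z_iy_i)$, with mean $\mu=(\Gamma,\gamma)$. We consider real polynomials $H$ in variables $\mu'=(\Gamma',\gamma')$ and $D'=\mathrm{diag}(d_j')$. The unbiased estimator $\widehat H$ of $H(\mu,D)$ is defined by linearity from the rule
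$$\mu'_{h_1}\cdots\mu'_{h_k}\prod_j(d_j')^{\ell_j}\ \longmapsto\ \frac{(n-k)!}{n!}\sum_{i_1,\dots,i_k\text{ distinct}}O_{i_1,h_1}\cdots O_{i_k,h_k}\prod_jU_{j,\ell_j}.$$
There are two versions, each with an associated radius $\varepsilon$.

- *Gaussian version*, for Gaussian replicates with $m\ge2$. Here $U_{j,l}=\nu^l\hat\sigma_j^{2l}/(\nu)_l$ with $\nu=m/2$, and $\varepsilon=1$.
- *Distribution-free version.* Here $U_{j,l}$ is the average of all products of $l$ distinct terms among $\tilde w_{1j}^2,\dots,\tilde w_{mj}^2$, and $\varepsilon=\kappa/2$.

A degree $k$ is *admissible* if $k^2\le n$ and, in the second version, $m\ge k(1+b_0/\varepsilon^2)$.

For $\omega\in\mathbb C^n$ and a complex diagonal matrix $\zeta=\mathrm{diag}(\zeta_j)$, put
$$H^\sharp(\omega,\zeta)=H\Big(\mu+\frac1n\sum_i\omega_i(O_i-\mu),\ D+\varepsilon D\zeta\Big).$$
For a scalar or matrix polynomial $M$ and $\Lambda\ge1$, define
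$$[M]_\Lambda=\sup\big\{(\mathbb E\|M^\sharp(\omega,\zeta)\|^2)^{1/2}:\ |\omega|_\infty\le\Lambda,\ \|\zeta\|\le1\big\}.$$

**Lemma 1.** *Assume (A1)–(A3), and let $H$ have admissible degree. For $I\subset\{1,\dots,n\}$ and a multi-index $\ell$, let $c_{I,\ell}$ be the coefficient of $\prod_{i\in I}\omega_i\prod_j\zeta_j^{\ell_j}$ in $H^\sharp$. Then $\widehat H$ is a sum of orthogonal terms $\widehat H_{I,\ell}$ such that*
$$\mathbb E\widehat H_{I,\ell}^2\le4\min\{1,\,Cm^{-\min(|\ell|_1,2)}\}\ \mathbb Ec_{I,\ell}^2 .$$
*The terms with $|I|+|\ell|_1\le1$ add up to the estimator of the first-order Taylor polynomial of $H$ at $(\mu,D)$. Moreover, $\|\widehat H\|_{L_2}\le2[H]_1$.*

*Proof.* Let $(\varepsilon\sigma_j^2)^l\phi_{j,l}$ be the image of $(d_j'-\sigma_j^2)^l$ under the rule. If $\sigma_j=0$, take $\phi_{j,l}=0$ for $l\ge1$.

In the Gaussian version, $\nu\hat\sigma_j^2/\sigma_j^2$ has the Gamma$(\nu)$ law. The binomial formula gives
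$$\phi_{j,l}=(-1)^l\frac{l!}{(\nu)_l}L_l^{(\nu-1)}(\nu\hat\sigma_j^2/\sigma_j^2),$$
where $L_l^{(\nu-1)}$ is the Laguerre polynomial. Hence the $\phi_{j,l}$ are orthogonal in $l$, and $\mathbb E\phi_{j,l}^2\le\rho_l:=l!/(\nu)_l$.

In the distribution-free version, $\phi_{j,l}$ is the average of the products of $l$ distinct variables $(\tilde w_{\cdot j}^2-\sigma_j^2)/(\varepsilon\sigma_j^2)$. The same conclusions hold with $\rho_l:=(b_0/\varepsilon^2)^l/\binom ml$.

In both versions, $1=\rho_0\ge\rho_1\ge\cdots$ over the admissible degrees, $\rho_1\le C/m$ and $\rho_2\le C/m^2$.

Expanding products shows that the defining rule remains valid when $\mu'$ and $O_i$ are replaced by $\mu'-\mu$ and $O_i-\mu$. The Taylor expansion of $H$ at $(\mu,D)$ therefore gives $\widehat H=\sum_{I,\ell}\widehat H_{I,\ell}$, where
$$\widehat H_{I,\ell}=\frac{n^{|I|}(n-|I|)!}{n!}\,c_{I,\ell}\prod_j\phi_{j,\ell_j}.$$
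The first factor is at most $2$, because $|I|^2\le n$. The coefficient $c_{I,\ell}$ is multilinear in the vectors $O_i-\mu$, $i\in I$. The terms are thus orthogonal and obey the stated bound. The last claim follows from Parseval's identity on the torus $|\omega_i|=|\zeta_j|=1$. ∎

The next lemma gains a small factor when $H$ is a multiple of an estimating function.

**Lemma 2.** *Assume (A1)–(A3). Let $g$ be an affine vector polynomial with*
$$g^\sharp=\frac1n\sum_i\omega_i\psi_i+\varepsilon\zeta v,$$
*where $v$ is deterministic, $\psi_i$ is a function of $O_i$, and $\mathbb E\psi_i\psi_i^T\preceq\varsigma^2I$. Let $M$ be a matrix polynomial of degree less than an admissible $k$. Put $H=a^TMg$ and*
$$\Omega=\sqrt k\,[M]_\Lambda\Big(\frac{\varsigma}{\sqrt n}+\frac{|v|_\infty}{\sqrt m}\Big).$$
*Then*
$$\|\widehat H\|_{L_2}\le C\Omega,\qquad\|\widehat H-a^TM(\mu,D)\widehat g\|_{L_2}\le C\Omega\,(\Lambda^{-1}+m^{-1/2}).$$

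*Proof.* Write $H^\sharp=F'+F''$, where
$$F'=\frac1n\sum_i\omega_i\,a^TM^\sharp\psi_i,\qquad F''=\varepsilon\sum_j\zeta_jv_j\,(a^TM^\sharp)_j .$$
Split $c_{I,\ell}=c'_{I,\ell}+c''_{I,\ell}$ accordingly.

A monomial of degree at most $k$ contains at most $k$ different variables. So at most $k$ values of $j$ contribute to any one coefficient of $F''$. Apply the Cauchy–Schwarz inequality to each coefficient, and then Parseval's identity on the torus $|\omega_i|=\Lambda$, $|\zeta_j|=1$. With $\int$ denoting the average over this torus, we get
$$\sum_{I,\ell}\Lambda^{2|I|}\,\mathbb E(c''_{I,\ell})^2\le k\int\mathbb E\sum_jv_j^2\,|(a^TM^\sharp)_j|^2\le k\,|v|_\infty^2[M]_\Lambda^2. \tag{3}$$

Similarly, only the indices $i\in I$ contribute to $c'_{I,\ell}$. The contribution of $i$ is unchanged if $M^\sharp$ is replaced by $M_i^\sharp=M^\sharp|_{\omega_i=0}$, which is independent of $\psi_i$. Therefore
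$$\sum_{I,\ell}\Lambda^{2|I|-2}\,\mathbb E(c'_{I,\ell})^2\le\frac k{n^2}\sum_i\int\mathbb E|a^TM_i^\sharp\psi_i|^2\le\frac{k\varsigma^2}{n}[M]_\Lambda^2. \tag{4}$$

We have $c'_{I,\ell}=0$ if $I=\emptyset$, and $c''_{I,\ell}=0$ if $\ell=0$. The first bound now follows from (3), (4) and Lemma 1. For the second, keep only the terms with $|I|+|\ell|_1\ge2$. The second moment of each gains a further factor $\Lambda^{-2}$ or $C/m$. ∎

We also need two standard facts. If $S\succeq0$, $V$ is real and $\|\zeta\|\le1$, then
$$\|S+V^T\zeta V\|\le\|S+V^TV\|. \tag{5}$$
Indeed, the matrix on the left is $T^T\mathrm{diag}(I,\zeta)T$ with $T^T=(S^{1/2},V^T)$. The second fact concerns $\Xi=n^{-1}\sum_i\omega_i(z_iz_i^T-\Gamma)$.

**Lemma 3.** *Assume (A1). If $p\le n$ and $1\le q\le n$, then $(\mathbb E\|\Xi\|^q)^{1/q}\le C_0|\omega|_\infty\sqrt{(p+q)/n}$, where $C_0$ is an absolute constant.*

*Proof.* Let $|\omega|_\infty=1$, and treat real and imaginary parts separately. Bernstein's inequality on a $1/4$-net of the sphere, as in [13, Theorem 4.6.1], gives $\|\Xi\|\le C\{\sqrt{(p+t)/n}+(p+t)/n\}$ with probability at least $1-4e^{-t}$. Integrate this tail bound. ∎

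## 3. The unbiased series estimator

We consider two settings.

- **(G)** Assumption (A4) holds with $R>1/2$, and $m\ge2$. We use the Gaussian version and put $\delta=\kappa(2-1/R)$.
- **(F)** We have $m\ge C\log n$ for a large enough $C$. We use the distribution-free version and put $\delta=\kappa/2$.

In both settings, $\Sigma-\varepsilon D\succeq\delta I$. In (G) this follows from $D\preceq(1/R-1)\Sigma$, and in (F) from $D\preceq I$. Define
$$\hat\theta=\widehat H,\qquad H=\sum_{k=0}^{K-1}(I-\Gamma'+D')^k\gamma',\qquad K=\lceil2\delta^{-1}\log n\rceil. \tag{6}$$
The estimator does not depend on $a$ and uses no information on $\theta^*$.

**Theorem 1.** *Let (A1)–(A3) hold, together with (G) or (F). Suppose that $p\le cn$ for a small enough $c$, and put*
$$\delta_n=\frac{1+|\theta^*|_2}{\sqrt n}+\frac{|D\theta^*|_\infty}{\sqrt m}.$$
*Then*
$$\|a^T(\hat\theta-\theta^*)\|_{L_2}\le C\delta_n. \tag{7}$$
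*Moreover, with $\psi_i=z_i(y_i-z_i^T\theta^*)+D\theta^*$,*
$$\Big\|a^T(\hat\theta-\theta^*)-a^T\Sigma^{-1}\Big\{\frac1n\sum_i\psi_i+(\widehat D-D)\theta^*\Big\}\Big\|_{L_2}\le C\delta_n\sqrt{\frac{p+\log n}{n}+\frac1m}. \tag{8}$$
*Both bounds also hold for a randomized version of $\hat\theta$ that is computed with a polynomial number of arithmetic operations.*

*Proof.* *Step 1: an identity.* Let $B=I-\Gamma'+D'$ and $g_0=\gamma'-(\Gamma'-D')\theta^*$. Since $\gamma'=(I-B)\theta^*+g_0$,
$$H-\theta^*=-B^K\theta^*+\sum_{k<K}B^kg_0. \tag{9}$$
We have $g_0^\sharp=n^{-1}\sum_i\omega_i\psi_i+\varepsilon\zeta D\theta^*$. The vector $\psi_i$ is the centered version of $z_i(\xi_i-w_i^T\theta^*)$. Hence Lemma 2 applies to $g_0$ with $v=D\theta^*$ and $\varsigma=C(1+|\theta^*|_2)$. The degree $K$ is admissible.

*Step 2: contraction on the polydisc.* We have $B^\sharp=I-\Sigma+\varepsilon D\zeta-\Xi$. By (5),
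$$\|I-\Sigma+\varepsilon D\zeta\|\le\|I-\Sigma+\varepsilon D\|\le1-\delta .$$
Take $\Lambda=(\delta/2C_0)\sqrt{n/(p+2K)}$, which is at least $1$ when $c$ is small. Lemma 3 with $q=2K$ gives
$$[B^k]_\Lambda\le(1-\delta/2)^k,\qquad k\le K .$$

*Step 3: summation.* By Lemma 1, the first term of (9) contributes at most $2|\theta^*|_2(1-\delta/2)^K\le2|\theta^*|_2/n$. By Lemma 2, the term $B^kg_0$ contributes at most $C\sqrt{k+1}\,(1-\delta/2)^k\delta_n$. Summing over $k$ proves (7).

The second bound of Lemma 2 gives (8) in the same way, with $\Sigma^{-1}$ replaced by $\sum_{k<K}(I-\Sigma)^k$. These matrices differ by at most $C/n$ in norm, and $\|u^T\widehat g_0\|_{L_2}\le C|u|_2\delta_n$ for every $u$. This proves (8). The computational claim is Lemma 5 in the Appendix. ∎

*Remark 1.* Step 2 explains the threshold. Two Gaussian replicates cost no more than moving each $\sigma_j^2$ around the complex circle with center $\sigma_j^2$ and radius $\sigma_j^2$. The corrected Gram matrix stays invertible under all such moves when $\Sigma\succ D$, that is, when all reliabilities exceed $1/2$.

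*Remark 2.* In setting (G), let $|\theta^*|_2$ be bounded, $p/n\to0$, $m\to\infty$ and $n|D\theta^*|_\infty^2/m\to0$. Then (8) gives
$$\sqrt n\,a^T(\hat\theta-\theta^*)=n^{-1/2}\sum_ia^T\Sigma^{-1}\psi_i+o_P(1).$$
This is the expansion of corrected least squares in fixed dimension with $D$ known.

## 4. The screened series estimator

We now let $p$ be arbitrary and $\theta^*$ be sparse. For $S\subset\{1,\dots,p\}$, let $\theta^S$ equal $\Sigma_{SS}^{-1}\gamma_S$ on $S$ and zero elsewhere. Lemma 4 in the Appendix uses half of the sample and some of the replicates to select a set $\hat S$ for which $\theta^{\hat S}$ is close to $\theta^*$. We define $\tilde\theta$ by applying (6) to the variables in $\hat S$ and the unused data, and setting the other coordinates to zero.

**Theorem 2.** *Let (A1)–(A3) hold. Assume that $\theta^*$ is $s$-sparse, $s\ge1$, and that $|\theta^*|_2\le1$.*

*(i) If $m\ge C\log^3n$ for a large enough $C$, then $\tilde\theta$ can be tuned so that*
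$$\|a^T(\tilde\theta-\theta^*)\|_{L_2}\le C\sqrt{\frac sn}\,\log^2(np)+C\frac{|D\theta^*|_\infty}{\sqrt m}.$$

*(ii) If (A4) holds with $R>1/2$ and $m\ge3$, then for each integer $K\ge1$ it can be tuned so that*
$$\|a^T(\tilde\theta-\theta^*)\|_{L_2}\le Ce^{-cK}+(CK)^{2K}\sqrt{\frac{s\log p}{n}}+C\frac{|D\theta^*|_\infty}{\sqrt m}.$$

*Proof.* *Step 1: screening.* Lemma 4 needs $K^2$ independent unbiased pilots whose entries have variance at most some $v$.

In case (i), take $K=\lceil2\kappa^{-1}\log n\rceil$ and divide half of the replicates into $K^2$ groups. Then $v\le CK^2/m$, so $vK$ is as small as Lemma 4 requires.

In case (ii), we split the first replicate by gamma thinning [14]. Multiply each $K^2\tilde w_{1j}^2$ by an independent Dirichlet vector with $K^2$ parameters equal to $1/(2K^2)$. The resulting $K^2$ variables are independent gamma variables with mean $\sigma_j^2$ and variance $2K^2\sigma_j^4$. So $v=2K^2$.

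In either case, Lemma 4 bounds $(\mathbb E|\theta^{\hat S}-\theta^*|_2^2)^{1/2}$ by the terms of the claim that do not involve $D$. If the size conditions of that lemma fail, those terms are bounded below by a constant, and we take $\tilde\theta=0$.

*Step 2: refitting.* Given $\hat S=S$, the unused data follow the model with covariates $x_{i,S}$, parameter $\theta^S$ and disturbance $\xi_i+x_i^T(\theta^*-\theta^S)$. This disturbance is uncorrelated with $x_{i,S}$. Both $|\theta^S|_2$ and $|\theta^S-\theta^*|_2$ are at most $\kappa^{-1/2}$. Hence Theorem 1 applies, with $\sigma+\kappa^{-1/2}$ in place of $\sigma$. It remains to use $|D\theta^S|_\infty\le|D\theta^*|_\infty+|\theta^S-\theta^*|_2$. ∎

For a general unit vector $a$, the bound (1) with $q=2$ gives the pilot term $\sqrt{s(\log p)/m}\,|\theta^*|_\infty$. Under our random design assumptions, part (i) removes the factor $\sqrt{s\log p}$. It also replaces $m\gtrsim s^2\log p$ by $m\gtrsim\log^3n$. The price is a logarithmic factor in the sampling term.

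In part (ii), let $K\to\infty$ slowly. Three replicates then give consistency whenever $s(\log p)/n\to0$ and $|D\theta^*|_\infty\to0$.

## 5. Optimality and the reliability threshold

In this section, $\sigma=1$, $b_0=3$, $0<\kappa\le R<1$ and $r=1-R$. Let $\mathcal P(R,\tau)$ be the set of models that satisfy (A1)–(A4), $|\theta^*|_2\le1$ and $|D\theta^*|_\infty\le\tau$.

The matrix $A=\Gamma^{-1}D$ is self-adjoint for the inner product $u^T\Gamma u'$, and its spectrum lies in $[0,r]$. Let $\Pi_x$ be its spectral projection for $[0,x]$. Let $\mathcal P^*(R,\tau)\subset\mathcal P(R,\tau)$ be the subclass defined by
$$\max_x|D\,\Pi_x\theta^*|_\infty\le\tau. \tag{10}$$
For diagonal $\Sigma$, (10) is no further restriction. For any design, if the coordinates of $\theta^*$ receive independent symmetric signs, the left side is at most $C|\theta^*|_\infty\sqrt{\log p}$ with probability at least $1-1/p$. This follows from Hoeffding's inequality and $\|\Pi_x\|\le\kappa^{-1/2}$.

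Define the minimax risk and the exponent
$$\mathcal R(\mathcal P)=\sup_{|a|_2=1}\ \inf_{\hat T}\ \sup_{\mathcal P}\|\hat T-a^T\theta^*\|_{L_2},\qquad\alpha=\frac4\pi\arcsin\sqrt R .$$
Note that $\alpha<1$ exactly when $R<1/2$.

**Theorem 3.** *Let $m\ge1$ and $p^{-1/2}\le\tau\le1$.*

*(i) For every $R$, $\ \mathcal R(\mathcal P^*(R,\tau))\ge c\,(n^{-1/2}+\tau/\sqrt m)$.*

*(ii) If $R<1/2$ and $\alpha<\beta<1$, then $\mathcal R(\mathcal P^*(R,\tau))\ge c\,e^{-Cm}\tau^\beta$.*

*(iii) Enlarge the class by allowing the replicates any laws that satisfy (A3), not necessarily those of the errors $w_i$. Then the minimax risk is at least $ce^{-Cm}$ for every $R$.*

*Proof.* *Step 1: a submodel.* Put $N=\lceil\tau^{-2}\rceil\le p$, $x_0=R/r$ and $f(u)=1/(u+x_0)$. For $u_1,\dots,u_N\in[0,1)$, consider the Gaussian model with $\Gamma=I$, $\mathrm{Var}(y_i)=1$ and
$$\sigma_j^2=r(1-u_j),\qquad\gamma_j=\frac{R}{2\sqrt N},\qquad\theta_j^*=\frac{\gamma_j}{1-\sigma_j^2}=\frac{x_0f(u_j)}{2\sqrt N},\qquad j\le N.$$
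For $j>N$, set $\sigma_j=\gamma_j=\theta_j^*=0$. Here $\Sigma=I-D\succeq RI$ and $\mathrm{Var}(\xi_i)\in[3/4,1]$, so the model belongs to $\mathcal P^*(R,\tau)$. The law of $(y_i,z_i)$ does not depend on the $u_j$. Only the replicates carry information about them.

Let $P_u$ be the law of one column of replicates, and let $L_u=dP_u/dP_0$. With $\nu=m/2$ and $\rho_k=k!/(\nu)_k$, a Gaussian integral gives
$$\int L_uL_{u'}\,dP_0=(1-uu')^{-\nu}=\sum_{k\ge0}(uu')^k/\rho_k. \tag{11}$$

To prove (i), compare $u_1=0$ with $u_1=1/(2\sqrt m)$. By (11), the $\chi^2$-divergence is below $1/4$, while $\theta_1^*$ changes by at least $c\tau/\sqrt m$. For the term $n^{-1/2}$, take $D=0$, $\Sigma=I$ and standard normal $\xi_i$, and compare $\theta^*=0$ with $\theta^*=(n^{-1/2},0,\dots,0)^T$. Le Cam's two-point bound [15, Chapter 2] gives (i).

*Step 2: two priors.* Let $\Delta$ be a signed measure on $[0,1)$ with total mass $0$ and total variation at most $1$. Put $\mathcal E=\int f\,d\Delta\ge0$. Add the same atom at $0$ to its positive and negative parts to obtain probability measures $\mu_\pm$. This atom has mass at least $1/2$.

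Suppose that the two corresponding mixture laws of one column have $\chi^2$-divergence at most $1/(4N)$. We claim that the minimax risk is at least $c\,\mathcal E/\sqrt m$.

If $\mathcal E\le8/(x_0\sqrt N)$, this follows from (i). Otherwise, draw the $u_j$ independently from $\mu_+$ or from $\mu_-$. The two laws of the data are at total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<0.27$.

Take $a_j=N^{-1/2}$ for $j\le N$. Then $a^T\theta^*=x_0\bar f/2$, where $\bar f=N^{-1}\sum_jf(u_j)$. The two prior means of $\bar f$ differ by $\mathcal E$, and its prior variances are at most $1/(4x_0^2N)$. So under each prior, $\bar f$ is within $\mathcal E/4$ of its mean with probability at least $15/16$. Comparing an estimator of $\bar f$ with the midpoint of the two means gives a test. It follows that, under one of the priors, the estimator errs by at least $\mathcal E/4$ with probability at least $(0.73-1/8)/2$. This proves the claim.

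*Step 3: duality.* Let $R<1/2$, so that $x_0<1$ and $\alpha=\frac4\pi\arctan\sqrt{x_0}$. Choose $u_0\in(x_0,1)$ with $\frac4\pi\arctan\sqrt{x_0/u_0}=\beta$. Put $\eta=(8N)^{-1/2}$. For a real polynomial $P=\sum_kc_ku^k$, let $\langle P\rangle^2=\sum_{k\ge1}\rho_kc_k^2$. Define a seminorm on $C[0,u_0]$ by
$$\mathsf N(h)=\inf_P\Big\{\sup_{[0,u_0]}|h-P|+\eta\langle P\rangle\Big\}.$$

By the Hahn–Banach theorem, there is a signed measure $\Delta$ with $|\int h\,d\Delta|\le\mathsf N(h)$ for all $h$ and $\int f\,d\Delta=\mathsf N(f)$. It has mass $0$ and total variation at most $1$, and it satisfies
$$\sum_{k\ge1}\Big(\int u^k\,d\Delta\Big)^2\Big/\rho_k\le\eta^2 .$$
Both mixtures have density at least $1/2$ with respect to $P_0$. By (11), their $\chi^2$-divergence is at most $2\eta^2=1/(4N)$. So Step 2 applies with $\mathcal E=\mathsf N(f)$.

*Step 4: a lower bound for $\mathsf N(f)$.* Suppose that $\sup_{[0,u_0]}|f-P|+\eta\langle P\rangle=\epsilon\le1$. Put $Q(u)=1-(u+x_0)P(u)$ and $\eta'=\eta(1-u_0^2)^{\nu/2}$. Then $Q(-x_0)=1$, and $|Q|\le2\epsilon$ on $[0,u_0]$. On the circle $|u|=u_0$, the Cauchy–Schwarz inequality gives $|P(u)-P(0)|\le\epsilon/\eta'$. Hence $|Q|\le C\max(1,\epsilon/\eta')$ there.

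Now consider $Q(-u_0t^2)$ on the half-disc $|t|<1$, $\mathrm{Re}\,t>0$. The bounded harmonic function $\frac4\pi\mathrm{Re}\arctan t$ equals $0$ on the diameter, $1$ on the arc, and $\beta$ at $t=\sqrt{x_0/u_0}$. The maximum principle for $\log|Q(-u_0t^2)|$ yields
$$1\le(2\epsilon)^{1-\beta}\{C\max(1,\epsilon/\eta')\}^\beta .$$
Thus $\epsilon\ge c(\eta')^\beta\ge ce^{-Cm}\tau^\beta$. This proves (ii), since the factor $m^{-1/2}$ can be absorbed into $e^{-Cm}$.

*Step 5: other replicate laws.* For $u\in[0,1/2]$, let each replicate equal $0$ with probability $u$, and $\pm\sqrt r$ with equal probabilities otherwise. Then (A3) holds, and the law of a column is a polynomial of degree $m$ in $u$.

Repeat Step 3 with $\mathsf N(h)$ equal to the uniform distance from $h$ to the polynomials of degree at most $m$. The two mixtures now coincide. The polynomial $Q=1-(u+x_0)P$ has degree at most $m+1$ and equals $1$ at $-x_0$. The extremal property of Chebyshev polynomials gives $\sup_{[0,1/2]}|Q|\ge e^{-C(m+1)}$. Hence $\mathsf N(f)\ge ce^{-Cm}$, and (iii) follows from Step 2. ∎

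Theorems 1 and 3 answer the question of the Introduction.

**Corollary 1.** *Let $p\le cn$ and $p^{-1/2}\le\tau\le1$. If $R>1/2$ and $m\ge2$, or if $R$ is arbitrary and $m\ge C\log n$, then*
$$\mathcal R(\mathcal P(R,\tau))\asymp n^{-1/2}+\tau/\sqrt m .$$
*In particular, let $p\asymp n$ and $\tau\asymp n^{-1/2}$. If $R>1/2$, two replicates give the rate $n^{-1/2}$. If $R<1/2$, this rate is attained with $m\ge C\log n$ and is unattainable with $m\le c\log n$.*

The last theorem shows that the exponent $\alpha$ is exact on $\mathcal P^*$.

**Theorem 4.** *Let $R<1/2$, $0<\beta<\alpha$, $m\ge2$, $p\le cn$ and $n^{-1/2}\le\tau\le1$. Then*
$$\mathcal R(\mathcal P^*(R,\tau))\le C\tau^\beta .$$
*Consequently, if $m\ge2$ is fixed, $p/n\to0$ and $p^{-1/2}\le\tau\to0$, then $\mathcal R(\mathcal P^*(R,\tau))=\tau^{\alpha+o(1)}$.*

*Proof.* We may assume that $\tau$ is small, since otherwise the estimator $0$ suffices. We use the Gaussian version of $\widehat H$.

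*Step 1: a polynomial.* Fix $\lambda$ so large that $3e^{-\alpha\lambda}\le1$ and $(\log4)/\lambda<\alpha-\beta$. For $x$ in the disc $|x-r|<r$, the number $2r/x-1$ has positive real part. It therefore equals $\cosh t$ for some $t$ with $|\mathrm{Im}\,t|<\pi/2$, and $t$ is unique up to sign. So $F(x)=\cos(2\lambda t/\pi)$ is analytic in the disc. It satisfies $|F|\le e^\lambda$ in the disc and $|F|\le1$ on $(0,r]$. Also,
$$F(1)=\cosh\Big(\frac{2\lambda}\pi\arccos(1-2R)\Big)=\cosh(\alpha\lambda).$$

Replace $F(x)$ by $F(r+\varrho(x-r))$ with $\varrho<1$ close to $1$, truncate the Taylor series at $r$, and normalize. This gives a fixed real polynomial $Q$ with
$$Q(1)=1,\qquad\sup_{[0,r]}|Q|\le3e^{-\alpha\lambda},\qquad\sup_{|x-r|\le r}|Q|\le3e^{(1-\alpha)\lambda}.$$

Put $J=\lceil\lambda^{-1}\log(1/\tau)\rceil$ and $L=\lceil2\lambda J/\kappa\rceil$. Define
$$G=\sum_{k<L}(I-\Gamma')^k,\quad S=(I-\Gamma')^L,\quad A'=GD',\quad P(x)=\frac{1-Q(x)^J}{1-x}.$$
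The estimator is $\widehat H$ with $H=a^TP(A')G\gamma'$. Its degree is at most $CJ^2\le C\log^2n$, which is admissible.

*Step 2: norms.* Let $\|M\|_\Gamma=\|\Gamma^{1/2}M\Gamma^{-1/2}\|$. This norm is equivalent to $\|\cdot\|$ up to the factor $\kappa^{-1/2}$. Apply (5) with $V=D^{1/2}\Gamma^{-1/2}$ and the positive semidefinite matrix $rI-V^TV$. This gives $\|rI-A(I+\zeta)\|_\Gamma\le r$.

Von Neumann's inequality states that $\|h(T)\|\le\sup_{|x|\le1}|h(x)|$ for every Hilbert space contraction $T$ and polynomial $h$. Hence
$$\|Q(A(I+\zeta))\|_\Gamma\le3e^{(1-\alpha)\lambda}.$$

Fix $\omega$ with $|\omega|_\infty\le1$ and a small constant $\eta\le\kappa/2$. On the event $\|\Xi\|\le\eta$, we have $\|S^\sharp\|\le(1-\kappa/2)^L\le\tau$ and $\|G^\sharp-\Gamma^{-1}\|\le C(\eta+\tau)$. Since $Q$ is fixed, it follows that $\|Q(A')^\sharp\|_\Gamma\le4e^{(1-\alpha)\lambda}$ when $\eta$ and $\tau$ are small.

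By Lemma 3 and Markov's inequality, the complementary event has probability at most $e^{-cn}$. The matrices below always have norm at most $(2+\|\Xi\|)^{CJ^2}$. So this event adds at most $C^{J^2}e^{-cn/2}\le\tau^2$ to their second moments. With $\Theta=(4e^{(1-\alpha)\lambda})^J$, we obtain
$$[MG]_1\le C\Theta,\qquad[MS]_1\le C\Theta\tau \tag{12}$$
for every $M=Q(A')^t(A')^k$ with $t<J$ and $k\le\deg Q$.

*Step 3: decomposition.* Since $G\Gamma'=I-S$, with $g_0$ as in (9),
$$P(A')G\gamma'-\theta^*=-Q(A)^J\theta^*-\{Q(A')^J-Q(A)^J\}\theta^*+P(A')(Gg_0-S\theta^*).$$
The matrix $P(A')$ is a combination, with bounded coefficients, of $O(J)$ matrices $M$ as in (12). By telescoping, the middle term is a similar combination of $O(J)$ vectors $M(A'-A)u$. Here $u=h(A)\theta^*$ and $h(x)=x^lQ(x)^t$, with $l\le\deg Q$ and $t<J$. Moreover,
$$(A'-A)u=Gg_u-SAu,\qquad g_u=D'u-\Gamma'Au,\qquad g_u^\sharp=\zeta Du-\Xi Au .$$

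On $[0,r]$, the polynomial $h$ is bounded by $1$ and has degree $O(J)$. Its total variation there is thus $O(J)$. Summation by parts over the spectrum of $A$, together with (10), gives $|Du|_\infty\le CJ\tau$. Also $|u|_2\le C$. So Lemma 2 applies to $g_u$ with $v=Du$ and $\varsigma=C$.

We bound the terms containing $g_0$ or $g_u$ by Lemma 2, and those containing $S$ by Lemma 1. In view of (12) and $n^{-1/2}\le\tau$,
$$\|\widehat H-a^T\theta^*\|_{L_2}\le C(3e^{-\alpha\lambda})^J+CJ^3\Theta\tau\le CJ^34^J\tau^\alpha\le C\tau^\beta .$$
The last assertion follows from this bound and Theorem 3(ii). ∎

*Remark 3.* Condition (10) is needed only for the upper bound in Theorem 4. We do not know whether $\alpha$ is also the exponent on the larger class $\mathcal P(R,\tau)$. Nor do we determine the number of replicates needed at $R=1/2$ exactly.

## Appendix: Auxiliary lemmas

**Lemma 4 (screening).** *Let (A1) and (A2) hold, with $\theta^*$ $s$-sparse and $|\theta^*|_2\le1$. Suppose that $K^2$ diagonal pilots are available. Their diagonal entries are mutually independent and independent of the sample, with means $\sigma_j^2$ and variances at most $v$. Put $n_0=\lfloor n/\{2K(K+1)\}\rfloor$ and $k=\lfloor c_1n_0/K^2\rfloor$, where $c_1$ is a small enough constant. Assume that $k\ge1$ and $n_0\ge\log(2p)$. From these pilots and half of the sample, one can select $\hat S$ with $|\hat S|\le c_1n$ and*
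$$\mathbb E|\theta^{\hat S}-\theta^*|_2^2\le Ce^{-\kappa K/2}+C\Theta\,\frac{s(K^2\log p+K^4)}n .$$
*Here $\Theta=C$ if $vK\le\kappa/84$, and $\Theta=(C+CvK)^K$ in general.*

*Proof.* We start from $S=\emptyset$ and perform $K$ greedy rounds. Each round adds at most $k$ indices. It uses $K$ fresh pilots $D_t$ and $K+1$ fresh batches of $n_0$ observations. Steps 1–3 analyze one round, conditionally on the current set $S$.

*Step 1: scores.* Let $(\Gamma_t,\gamma_t)$ be the average of $O_i$ over batch $t$. On $\mathbb R^S\times\mathbb R$, put
$$B_t=\begin{pmatrix}(I-\Gamma_t+D_t)_{SS}&(\gamma_t)_S\\0&1\end{pmatrix},\qquad\bar B=\mathbb EB_t,\qquad E_t=B_t-\bar B .$$
For $M\succeq0$ and a suitable constant $C_1$,
$$\mathbb E\,E_tME_t^T\preceq\mathcal V(M):=\frac{C_1}{n_0}\mathrm{tr}(M)\,I_{SS}+v\,\mathrm{Diag}(M_{SS}),$$
where the right side is padded with zeros. For $M$ of rank one, this follows from (A1) and the independence of the pilot entries. The general case follows by linearity.

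Let $\mathbf e$ be the last basis vector, and define
$$M_0=\mathbf e\mathbf e^T,\qquad M_t=B_tM_{t-1}B_t^T+20K\,\mathcal V(M_{t-1}),\qquad t\le K.$$
The added term will prevent noise from cancelling a large gradient coordinate. For $j\notin S$, let $\hat h_j$ be the average of $z_{ij}(-z_{i,S},y_i)$ over the last batch. Since $D$ is diagonal, its mean is $h_j=(-\Sigma_{Sj},\gamma_j)$. We add to $S$ the $k$ indices with the largest scores $|M_K^{1/2}\hat h_j|_2$, or all remaining indices if there are fewer than $k$.

*Step 2: few scores are large.* The last diagonal entry of $M_t$ is always $1$. Let $T_t=\mathbb E\,\mathrm{tr}M_t-1$. For a vector $u$ and a scalar $u'$, convexity and $|\gamma|_2\le1$ give
$$|(I-\Sigma_{SS})u+u'\gamma_S|_2^2\le(1-\kappa)|u|_2^2+(u')^2/\kappa .$$
Since $|S|\le Kk$, it follows that
$$T_t\le(1-\kappa+\chi)T_{t-1}+1/\kappa+\chi,\qquad\chi=21Kv+21C_1c_1 .$$
Hence $\mathbb E\,\mathrm{tr}M_K\le\Theta$, and $\mathrm{tr}M_K\le10\Theta$ with probability at least $0.9$.

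Let $q=2\log(2p)$. By Bernstein's inequality, every unit projection of $\hat h_j-h_j$ has $L_q$-norm at most $C\sqrt{q/n_0}$. Diagonalize $M_K$ and apply Minkowski's inequality. Given $M_K$, the $L_q$-norm of $\max_j|M_K^{1/2}(\hat h_j-h_j)|_2$ is then at most $C\sqrt{q\,\mathrm{tr}(M_K)/n_0}$. Also, $\sum_jh_jh_j^T\preceq2I$.

Put $\lambda^2=C\Theta(q/n_0+1/k)$ with $C$ large. With probability at least $0.8$, all scores are within $\lambda$ of $|M_K^{1/2}h_j|_2$, and at most $k$ of the latter quantities exceed $\lambda$. On this event, every $j$ with $|M_K^{1/2}h_j|_2>3\lambda$ is selected.

*Step 3: large gradients give large scores.* Fix $j\notin S$ and put $g_j=h_j^T\bar B^K\mathbf e$. The linear map $\mathcal T(M)=\bar BM\bar B^T+20K\mathcal V(M)$ preserves positive semidefiniteness. So
$$Y_t:=h_j^T\mathcal T^{K-t}(M_t)h_j=\mathrm{tr}(W_tM_t)$$
for a deterministic $W_t\succeq0$. We have $Y_0\ge g_j^2$ and $Y_K=|M_K^{1/2}h_j|_2^2$.

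Furthermore, $Y_t\ge Y_{t-1}+\eta_t$, where $\eta_t=2\,\mathrm{tr}(W_tE_tM_{t-1}\bar B^T)$ is a martingale difference. By the Cauchy–Schwarz inequality, its conditional variance is at most
$$4\,\mathrm{tr}\{W_t\mathcal V(M_{t-1})\}\,\mathrm{tr}\{W_t\bar BM_{t-1}\bar B^T\}\le Y_{t-1}^2/(20K).$$
Consider the martingale $\prod_{l\le t}(1+\eta_l/Y_{l-1})$, with $0/0=0$. Its variance is at most $e^{1/20}-1$. By Kolmogorov's inequality, it stays above $1/4$ with probability at least $0.9$. In that case $Y_K\ge Y_0/4$. Together with Step 2, this shows that each $j$ with $|g_j|>6\lambda$ is selected with probability at least $1/2$.

*Step 4: progress.* Let $\mathcal L(S)=(\theta^S-\theta^*)^T\Sigma(\theta^S-\theta^*)$ and $g^*=\Sigma(\theta^*-\theta^S)$. Let $J$ be the support of $\theta^*$ outside $S$. Since $g_S^*=0$, we have $\mathcal L(S)=\sum_{j\in J}g_j^*\theta_j^*$. Hence $|g_J^*|_2^2\ge\kappa\mathcal L(S)$.

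The first block of $\bar B^K\mathbf e$ is $\{I-(I-\Sigma_{SS})^K\}\theta^S$. Therefore $\sum_{j\notin S}(g_j-g_j^*)^2\le Ce^{-2\kappa K}$. A gradient step shows that adding a set $U$ lowers $\mathcal L$ by at least $|g_U^*|_2^2$. By Step 3, the new set $S^+$ thus satisfies
$$\mathbb E\mathcal L(S^+)\le(1-\kappa/2)\mathcal L(S)+36s\lambda^2+Ce^{-2\kappa K}.$$
Iterate $K$ times, starting from $\mathcal L(\emptyset)\le1$, and use (A2). ∎

The next lemma evaluates (6) by a variant of color coding [16].

**Lemma 5 (computation).** *Under the conditions of Theorem 1, there is a randomized estimator $\check\theta$ with $\|a^T(\check\theta-\hat\theta)\|_{L_2}\le C(1+|\theta^*|_2)/n$. Given the zeros of one Laguerre polynomial, it is computed with at most $(nm)^C$ arithmetic operations.*

*Proof.* *Step 1: one draw.* Choose at random $K$ disjoint blocks of $\lfloor n/K\rfloor$ observations, with averages $(\Gamma_t,\gamma_t)$. Independently for each $j$, draw the entries $d_{tj}$ of diagonal matrices $D_1,\dots,D_K$ as follows.

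In setting (F), sample them without replacement from $\tilde w_{1j}^2,\dots,\tilde w_{mj}^2$. In setting (G), write
$$\sum_{l=0}^K\binom Kl\frac{(\nu x)^l}{(\nu)_l}=\prod_{t=1}^K(1+u_tx). \tag{13}$$
The left side is a multiple of $L_K^{(\nu-1)}(-\nu x)$, so all $u_t$ are positive. Put $d_{tj}=\hat\sigma_j^2u_{\pi_j(t)}$, where $\pi_j$ is a uniform random permutation. In both settings, a product of $d_{tj}$ over $l$ distinct values of $t$ has conditional mean $U_{j,l}$ given the data.

Form $B_1,\dots,B_K$ as in Lemma 4, with $S=\{1,\dots,p\}$. Their product, averaged over all orderings, is
$$\Phi=\frac1{2^KK!}\sum_{\iota\in\{\pm1\}^K}\iota_1\cdots\iota_K\Big(\sum_t\iota_tB_t\Big)^K.$$
This formula can be evaluated in polynomial time, since $K=O(\log n)$. Given the data, the first block of $\Phi\mathbf e$ has mean $\hat\theta$.

Let $\Psi$ be the inner product of this block with $a$. It suffices to prove $\mathbb E\Psi^2\le C^K(1+|\theta^*|_2)^2$. The average of $n^2C^K$ draws is then the required $\check\theta$. As $\Psi$ is linear in the responses, we may divide them by $1+|\theta^*|_2$ and prove $\mathbb E\Psi^2\le C^K$.

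*Step 2: a pointwise bound.* Condition on the sample and on all random choices. Then $\Psi$ is affine in each $d_{tj}$. Let $V$ be the empirical second-moment matrix of $(z_i,y_i)$. For complex $d_{tj}$ with $\max_jK^{-1}\sum_t|d_{tj}|\le L$, the formula for $\Phi$ gives
$$|\Psi|\le\{e(1+L+2\|V\|)\}^K. \tag{14}$$
For constant $L$, the right side has second moment at most $C^K$, by Lemma 3 applied to a multiple of $(z_i,y_i)$.

In setting (F), the $d_{tj}$ are independent, so the conditional mean of $\Psi^2$ depends only on their first two moments. We may replace each by its mean plus or minus its standard deviation, with equal probabilities. Then (14) applies with $L=1+\sqrt{b_0}$.

*Step 3: setting (G).* Let $G_j$ be independent $\chi_m^2/m$ variables. Let $h(D')$ be the expectation over the $G_j$ of $\Psi$ evaluated at $d_{tj}=d_j'G_ju_{\pi_j(t)}$. Since $\mathbb EG_j^l=(\nu)_l/\nu^l$, we have $\Psi=\widehat h$. By Lemma 1, it suffices to show that $h$ obeys the bound (14), with $L=6e$, whenever all $|d_j'|\le2$.

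We adapt the classical proof of Bohr's inequality [17]. Suppose that $\varphi(d)=\sum_Tc_T\prod_{t\in T}d_t$ is bounded by $1$ on the set $\sum_t|d_t|\le6eK$. Wiener's inequality states that a power series bounded by $1$ in the unit disc has coefficients satisfying $|c_l|\le1-|c_0|^2$ for $l\ge1$. Restricting $\varphi$ to multiples of the indicator of $T$ gives
$$|c_T|\le(1-|c_\emptyset|^2)\Big(\frac l{6eK}\Big)^l,\qquad l=|T|\ge1 .$$
By (13), for $|d'|\le2$,
$$\sum_{|T|=l}\mathbb E\prod_{t\in T}|d'G_ju_t|\le2^l\binom Kl\le\Big(\frac{2eK}l\Big)^l .$$
Therefore
$$|\mathbb E\varphi(d'G_ju_{\pi_j(\cdot)})|\le|c_\emptyset|+(1-|c_\emptyset|^2)\sum_{l\ge1}3^{-l}\le1 .$$
Applying this for $j=1,\dots,p$ in turn gives the bound on $h$. ∎

The exponent in Lemma 5 depends on $\delta$ and has not been optimized. We make no claim about practical running time.
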